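# The Price of Confidence in Sequential PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training examples a stopping rule can save in pac-learning. The known general sample size bounds, sequential or not, are proportional to $\ln\frac1\delta$ at high confidence. We show that when the domain distribution is known, *every* learnable class can be learned from $o(\ln\frac1\delta)$ examples on average. Sequential learners therefore beat all fixed-sample-size learners by an unbounded factor. We find the worst case rate in terms of cover sizes, up to universal constants: it is $\ln\ln\frac1\delta$ for spaces of finite metric dimension, and every concave sublinear function of $\ln\frac1\delta$ occurs for some space. We then give a single procedure that, as $\delta\to0$ and with arbitrarily small slack in its guarantee, stops no later than *any* other learner, on *every* target, on the *same* data. The underlying principle is that learning with confidence $1-\delta$ is about as hard as learning subclasses of $1/\delta$ concepts with certainty. We prove a version of this principle for all small $\epsilon$ and $\delta$. For sets of bounded perimeter we obtain the exact asymptotic sample size.

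## 1 Introduction

### 1.1 Model

A *concept space* $(C,\mathrm P)$ consists of a distribution P on a domain $X$ and a class $C$ of measurable functions $X\to\{0,1\}$, which we identify with sets. Training examples are drawn independently from P and labelled, without noise, by an unknown target $c\in C$. We write $d_{\mathrm P}(f,g)=\mathrm P\{f\ne g\}$, and call $f$ *$\rho$-bad* if $d_{\mathrm P}(f,c)>\rho$.

A *learner* reads examples until an almost surely finite stopping time $T$ and then returns a hypothesis $h$, which need not belong to $C$. It may be randomized. We assume that $d_{\mathrm P}(h,g)$ is a random variable for each fixed $g$. Unless we say otherwise, the learner knows P. This is the distribution-*specific* model.

**Definition 1 (Sample complexities)** *A learner is* pac$(\epsilon,\delta)$ *if, for every $c\in C$, its hypothesis is $\epsilon$-bad with probability at most $\delta$. Let $s(\epsilon,\delta)$ be the infimum of $\sup_c\mathrm E_cT$ over these learners. Let $m(\epsilon,\delta)$ be the same infimum over those with constant $T$.*

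Let $N(\eta)$ be the size of a smallest *$\eta$-cover*, that is, a set of hypotheses that comes within $\eta$ of every concept. Benedek and Itai [BI88] showed that a space is pac-learnable exactly when $N(\eta)<\infty$ for all $\eta>0$. We assume this throughout, and abbreviate
$$\lambda=\ln\tfrac1\delta .$$

### 1.2 Issue

Schuurmans and Greiner [SG95] asked whether stopping rules could deliver the pac guarantee from substantially less data. Their distribution-specific procedure `Scov` shows that
$$s(\epsilon,\delta)\le \tfrac{6.52}{\epsilon}\left(\ln N(\tfrac\epsilon2)+\lambda+1\right),$$
which is about a fifth of the fixed-sample-size bound in [BI88]. This leaves open how large the saving can be, what determines it, and which stopping rule is best.

At constant confidence the saving is at most a constant factor, since truncating a sequential learner gives $m(\epsilon,\delta+\frac14)\le4s(\epsilon,\delta)+1$. Any larger saving must come from the dependence on $\delta$. Some spaces can even be learned with certainty [GS97]; in a finite class, for instance, one waits until all bad concepts have been contradicted. In a general learnable space, however, bad concepts may remain consistent forever. To our knowledge, no bound sublinear in $\lambda$ was known for general spaces.

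**Approach:** `Scov` gathers evidence *for* a good hypothesis, and each correct prediction supplies only a bounded amount. We gather evidence *against* the alternatives. If a hypothesis is within $\eta$ of the target, each of its mistakes is an event of probability at most $\eta$. So a mistake is stronger evidence when the cover is finer. The price of confidence turns out to depend on the structure of the space at scales far below $\epsilon$.

### 1.3 Results

Section 2 records two baselines. Fixed-sample-size learners need $\Omega(\lambda)$ examples, and so do distribution-free sequential learners.

In Section 3 we introduce Procedure `Selim` and show (Theorem 3) that
$$s(\epsilon,\delta)=O\Big(\frac1\epsilon\,\inf_{J\ge0}\Big\{1+\sum_{j=0}^J2^{-j}\ln N\big(\epsilon e^{-2^{j+3}}\big)+2^{-J}\lambda\Big\}\Big).$$
The choice $J=0$ has the form of the `Scov` bound. Letting $J$ grow gives $s(\epsilon,\delta)=o(\lambda)$ for *every* learnable space. The formula is tight, up to universal constants, for every budget on cover sizes that is at least quadratic (Theorem 4). Table 1 lists some cases.

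| $\ln N(\eta)$ as $\eta\to0$ | Fixed sample size | Sequential |
|---|---|---|
| $O(\ln\frac1\eta)$ | $\lambda$ | $\ln\lambda$ |
| $O(\ln^a\frac1\eta)$, $a>1$ | $\lambda$ | $\lambda^{1-1/a}$ |
| $O(\eta^{-a})$, $a>0$ | $\lambda$ | $\lambda/\ln\lambda$ |
| finite | $\lambda$ | $o(\lambda)$ |

*Table 1: Worst case order of growth in $\lambda=\ln\frac1\delta$, for fixed $\epsilon\le\frac18$.*

In Section 4 we turn to optimality on each individual space and target. For any $\gamma>0$ and small $\delta$, Procedure `Sprox` is pac$(\epsilon+\gamma,\delta^{1-\gamma})$, and its stopping time satisfies
$$\mathrm E_c\,(T_{\tt Sprox}-T')^+\le\delta^{\Omega(1)}$$
for every target $c$ and the stopping time $T'$ of every pac$(\epsilon,\delta)$ learner (Theorem 6). For sets of bounded perimeter in the $d$-dimensional cube, the same procedure yields (Theorem 7)
$$s(\epsilon,\delta)\sim\frac{d-1}{\epsilon}\cdot\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} .$$
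The $o(\lambda)$ bound survives when P is known only up to a bounded density ratio (Proposition 8).

Finally, Section 5 gives a non-asymptotic characterization. Let $Z(\rho,K)$ be the worst case expected time to contradict $K$ given $\rho$-bad concepts. Theorems 10 and 11 show that
$$s(\epsilon,\delta)=\Omega\big(s(\epsilon,\tfrac12)+Z(2\epsilon,\tfrac1\delta)\big),\qquad s(6\epsilon,\delta)=O\big(1+s(\epsilon,\tfrac12)+Z(2\epsilon,\tfrac1\delta)\ln\tfrac1\epsilon\big),$$
with universal constants. The factor $\ln\frac1\epsilon$ cannot be removed (Proposition 12).

### 1.4 Significance and related work

The two models studied in [SG95] thus behave very differently. Without knowledge of P, stopping rules save a constant factor in the worst case. With it, they improve the order of the sample size for every nontrivial learnable space, and one rule is asymptotically best for all targets at once. Our results concern data-efficiency only, and we do not claim that the procedures are computationally efficient.

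**Related work:** Greiner and Schuurmans [GS97] showed that distribution-specific sequential learners can achieve certainty, and that a simple strategy is optimally efficient in many cases. Our main concern is the spaces where certainty is unattainable. `Sprox` uses the natural stopping rule for learning with certainty; the new step is to apply it to a suitably chosen finite subclass.

Simultaneous optimality goes back to Wald and Wolfowitz [WW48] for two simple hypotheses. Lorden [Lor77] obtained it to within $o(1)$ observations for finitely many. Theorem 6 is an analogue for an arbitrary learnable class. Recent work on composite sequential tests identifies the optimal *coefficient* of $\ln\frac1\delta$ in great generality [ARR25, RR26, DS26]. In our setting that coefficient is zero, and we determine the rates that replace it. A related effect occurs in variable-length coding, where impossible channel outputs permit zero error [Bur76].

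Several of our tools are borrowed. Chaining is taken from empirical process theory [Dud78], and the constant-confidence part of Theorem 4 follows [EHKV89]. Lemma 14 is a quantitative form of the exhaustion argument of Halmos and Savage [HS49]. The sets it produces resemble the non-uniform covers of [HKLM22]. Procedure `Splus` keeps the parallel testing structure of Procedure `S` in [SG95].

## 2 Where the logarithm is unavoidable

The following standard two-point arguments show that both a stopping rule and some knowledge of P are needed.

**Proposition 1** (i) *If two concepts are at distance $p$ with $2\epsilon<p<1$, then $m(\epsilon,\delta)\ge\ln\frac1{2\delta}\big/\ln\frac1{1-p}$.*

(ii) *Let $C$ be a well behaved class of VC dimension $d\ge2$, and let $\epsilon\le\frac18$, $\delta\le\frac1{683}$. In the distribution-free model, the optimal worst case sample size is $\Theta((d+\lambda)/\epsilon)$, with or without stopping rules.*

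**Proof** (i) With probability $(1-p)^n$, none of $n$ examples separates the two concepts. The learner then fails on at least one of them, so $(1-p)^n\le2\delta$.

(ii) Hanneke [Han16] proves the upper bound with a fixed sample size, and [SG95, Theorem 4] gives the sequential lower bound $\frac{d-1}{480\epsilon}$. For the other term, take two concepts that agree at $x$ and differ at $x'$. Let $t$ be the expected stopping time when all mass is on $x$. Now move mass $2\epsilon$ to $x'$. By Markov's inequality, the learner stops without seeing $x'$ with probability at least $\frac12(1-2\epsilon)^{2t}$. This probability is at most $2\delta$, so $t=\Omega(\lambda/\epsilon)$. □

## 3 Distribution-*specific* pac-learning

We use the binomial tail bounds
$$\Pr\{\mathrm{Bin}(n,p)\ge b\}\le(enp/b)^b,\qquad \Pr\{\mathrm{Bin}(n,p)\le(1-\beta)np\}\le e^{-\beta^2np/2}.\tag{1}$$
A concept is *eliminated* once it misclassifies an example. For a given target, $\tau_F$ denotes the time at which all members of $F$ have been eliminated.

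Two of our procedures repeat independent, identical rounds of at most $n$ examples. Suppose a round returns a hypothesis with probability at least $q$, and returns a bad one with probability at most $\alpha$. Summing over rounds gives
$$\Pr\{\text{failure}\}\le\alpha/q,\qquad \mathrm ET\le n/q.\tag{2}$$

Define
$$\eta_j=\epsilon e^{-2^{j+3}},\qquad H_j=\ln N(\eta_j),\qquad \Psi_J=\sum_{j=0}^J2^{-j}H_j+2^{-J}\lambda,$$
and let $A_j$ be a smallest $\eta_j$-cover. Procedure `Selim` (Figure 1) discards the members of a very fine cover that make many mistakes. It stops if those that remain are close together.

```
Procedure Selim (C, P, ε, δ, J)
SET n = ⌈128(Ψ_J + 3)/ε⌉.
REPEAT:
    OBSERVE n fresh examples.
    LET V be the members of A_J that misclassify at most εn/8 of them.
    IF V is nonempty and has diameter at most 2ε/3,
        RETURN its first member.
```
*Figure 1: Procedure `Selim`*

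**Theorem 2 (Correctness)** *For any $\epsilon,\delta\in(0,1)$ and $J\ge0$: `Selim` is pac$(\epsilon,\delta)$, and each round returns with probability at least $\frac12$.*

**Proof** Put $z=\epsilon n$, and let $a^*\in A_J$ be within $\eta_J$ of the target. By (1), and since $8e\le e^4$,
$$\Pr\{a^*\notin V\}\le\big(8e\cdot e^{-2^{J+3}}\big)^{z/8}\le e^{-2^{J-1}z}\le e^{-64(\lambda+3)}\le\delta/100 .$$
If $a^*\in V$, any returned hypothesis has error at most $\frac23\epsilon+\eta_J<\epsilon$. By Lemma 18, with probability at least $0.7$ the set $V$ has no $\frac\epsilon3$-bad member, and so has diameter at most $\frac23\epsilon$. A round therefore returns with probability at least $0.69$. Apply (2). □

**Theorem 3 (Data efficiency)** *For any $\epsilon,\delta\in(0,1)$,*
$$s(\epsilon,\delta)\le\frac{256}{\epsilon}\Big(\inf_J\Psi_J+4\Big).$$
*In particular, for every learnable space and every $\epsilon$, $s(\epsilon,\delta)=o(\ln\frac1\delta)$ as $\delta\to0$.*

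**Proof** Theorem 2 and (2) give $\mathrm ET\le2n$. Holding $J$ fixed shows that $\limsup_{\delta\to0} s(\epsilon,\delta)/\lambda\le2^{8-J}/\epsilon$, and $J$ is arbitrary. □

Hence $m(\epsilon,\delta)/s(\epsilon,\delta)\to\infty$ whenever Proposition 1(i) applies. We next show that the multiscale form of the bound is necessary.

**Theorem 4 (Data complexity)** *Let $\epsilon\le\frac18$.*

(i) *Let $B_0\le B_1\le\cdots$ satisfy $B_j\ge2\ln(\epsilon/\eta_j)$. There is a space with $H_j\le B_j$ for all $j$ such that, for all $\delta\le\frac14$,*
$$s(\epsilon,\delta)\ge\frac{1}{2^{14}\epsilon}\inf_J\Big\{\sum_{j=0}^J2^{-j}B_j+2^{-J}\lambda\Big\}.$$

(ii) *Let $g:[0,\infty)\to[1,\infty)$ be nondecreasing and concave, with $g(\lambda)=o(\lambda)$. There is a learnable space with $s(\epsilon,\delta)=\Theta(g(\lambda)/\epsilon)$ as $\delta\to0$.*

**Proof** We build a space from any sequence of integers $k_0\ge1$ and $k_1,k_2,\ldots\ge0$, and choose the sequence at the end.

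*(a) The space.* Let P be uniform on $[0,1]$, let $D=[0,8\epsilon)$, and put $w_i=2^{2^{i+3}}$. For $i\ge1$, a *hole of level $i$* is either empty or is obtained as follows: choose $1\le l\le k_i$, cut $D$ into $lw_i$ equal intervals, and take the union of at most $l$ of them. The class contains two kinds of concepts:

- all unions of intervals from the partition of $D$ into $k_0$ equal intervals;
- all sets obtained from $D$ by removing one hole of each level.

There are at most $\sum_{l=0}^{k_i}(ew_i)^l\le(1+ew_i)^{k_i}\le\exp(7\cdot2^ik_i)$ holes of level $i$. The holes of levels above $j$ remove mass at most $16\epsilon/w_{j+1}\le\eta_j$, since $(4/e)^8>16$. Ignoring these levels gives an $\eta_j$-cover, so
$$H_j\le7\sum_{i=0}^j2^ik_i.\tag{3}$$
Put $\Phi=\inf_J\{\sum_{i=0}^Jk_i+2^{-J}\lambda\}$. By (3), $\inf_J\Psi_J\le14\Phi$. We will show that $s=s(\epsilon,\delta)$ satisfies
$$s\ge\Phi/(512\epsilon).\tag{4}$$

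*(b) Concepts of the first kind.* Draw such a target uniformly, and suppose the learner has worst case expected sample size $t$. By Wald's identity and Markov's inequality, it sees more than half of the $k_0$ intervals with probability at most $16\epsilon t/k_0$. Otherwise, complementing the target on the unseen intervals leaves the run unchanged and moves the target by at least $4\epsilon$. So in that case the learner fails with conditional probability at least $\frac12$. Hence $\frac14\ge\frac12(1-16\epsilon t/k_0)$, which gives $s\ge k_0/(32\epsilon)$.

*(c) Concepts of the second kind.* Choose integers $0\le l_i\le k_i$ with $7\sum_{i\ge1}2^il_i\le\lambda$, and put $r=\sum_{i\ge1}l_i$. Let $F\subseteq C$ be the concepts of the second kind built with $l_i$ in place of $k_i$. Then $|F|\le1/\delta$, and each member of $F$ has mass at least $7\epsilon$.

Take the empty set as target. Any $r$ points of $D$ can be covered by holes, using level $i$ for $l_i$ of them. So some member of $F$ survives until $r+1$ examples have fallen in $D$, and $\mathrm E\tau_F\ge(r+1)/(8\epsilon)$. Lemma 15(ii) gives $s\ge(r+1)/(32\epsilon)$.

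Now choose the $l_i$ greedily, one unit at a time, filling lower levels first. If every unit fits, then $\Phi\le k_0+r$. Otherwise, let the first unit that does not fit have level $J+1$. Then $\sum_{i\le J}k_i\le k_0+r$ and $\lambda<7\cdot2^{J+1}(r+1)$. In both cases $\Phi\le k_0+15(r+1)$. Together with (b), this proves (4).

*(d) Proof of (i).* Choose $k_0,k_1,\ldots$ in turn, each as large as possible subject to $7\sum_{i\le j}2^ik_i\le B_j$. Since $B_j\ge16\cdot2^j$, we have $k_0\ge2$, and the left side is at least $B_j-7\cdot2^j\ge B_j/2$. Therefore $\sum_{j\le J}2^{-j}B_j\le28\sum_{i\le J}k_i$. Apply (3) and (4).

*(e) Proof of (ii).* Choose the $k_i$ so that $\sum_{i\le J}k_i=\lceil\sup_{t\ge0}(g(t)-2^{-J}t)\rceil$ for each $J$. Then $\Phi\ge g(\lambda)$. Let $p$ be the right derivative of $g$ at $\lambda$. We have $p\lambda\le g(\lambda)$, and $p\le1$ for large $\lambda$. If $2^{-J}\ge p$, concavity bounds the supremum by $g(\lambda)-p\lambda$. Choosing $p\le2^{-J}<2p$, or letting $J\to\infty$ if $p=0$, gives $\Phi\le3g(\lambda)$. Apply (4) and Theorem 3. □

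## 4 An optimal stopping rule

Cover sizes determine the worst case, but a particular space or target may be easier. We now construct a learner that is optimal for each one.

Call a set of concepts *$\rho$-clustered* if some hypothesis, called a *center*, is within $\rho$ of all its members. The empty set is clustered. A learner that must be certain cannot stop until the consistent members of a finite class are $\epsilon$-clustered. A union bound shows that a pac$(\epsilon,\delta)$ learner is under nearly the same constraint on any subclass of far fewer than $1/\delta$ concepts (Lemma 15(i)).

Conversely, a subclass of not many more than $1/\delta$ concepts can stand in for all of $C$. Call $F\subseteq G$ an *$(n,\alpha)$-proxy set* for $G$ if, for each $g\in G$, with probability at least $1-\alpha$ some member of $F$ agrees with $g$ on all of $n$ random points. By Lemma 14, every class has a proxy set of size at most $2^n/\alpha$. The factor $2^n$ would be ruinous if $n$ had to be a large multiple of $\lambda$. But a round needs only $o(\lambda)$ examples, so this factor is negligible next to $1/\delta$.

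```
Procedure Sprox (C, P, ρ, η, α, n)
PARTITION C into at most N(η/2) cells of diameter at most η.
CHOOSE an (n, α)-proxy set of size at most 2^n/α for each cell,
    and let F be their union.
FIX a center for each ρ-clustered subset of F.
REPEAT, with fresh examples:
    FOR t = 0, 1, ..., n:
        LET V_t be the members of F consistent with the first
            t examples of this round.
        IF V_t is ρ-clustered, RETURN its center.
```
*Figure 2: Procedure `Sprox`*

Let $F_c$ be the set of $\rho$-bad members of $F$ for the target $c$, and put $p=\sup_c\Pr_c\{\tau_{F_c}>n\}$.

**Theorem 5 (Correctness)** *If $p<1$, then `Sprox` is pac$(\rho+\eta,\frac{\alpha}{1-p})$. For every target, $\mathrm ET\le\frac n{1-p}$ and $\mathrm E(T-n)^+\le\frac{pn}{1-p}$.*

**Proof** Once $F_c$ is eliminated, $c$ itself is a center for $V_t$. So a round returns with probability at least $1-p$. With probability at least $1-\alpha$, some $f\in F$ in the target's cell is consistent with all $n$ examples available to the round. Any center returned is then within $\rho$ of $f$, and hence within $\rho+\eta$ of $c$. Apply (2), and note that a second round starts with probability at most $p$. □

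**Theorem 6 (Optimality)** *Fix a learnable space and $\epsilon,\gamma\in(0,1)$. Run `Sprox` with*
$$\rho=\epsilon,\qquad\eta=\gamma,\qquad\alpha=\tfrac12\delta^{1-\gamma},\qquad n=\lfloor\gamma\lambda/2\rfloor .$$
*There are $\kappa,\delta_0>0$ such that the following hold for all $\delta<\delta_0$.*

(i) *`Sprox` is pac$(\epsilon+\gamma,\delta^{1-\gamma})$.*

(ii) *Let $T'$ be the stopping time of any pac$(\epsilon,\delta)$ learner, run on the same sequence of examples. Then for every $c\in C$,*
$$\mathrm E_c\,(T_{\tt Sprox}-T')^+\le\delta^\kappa .$$
*In particular, $\Pr_c\{T_{\tt Sprox}>T'\}\le\delta^\kappa$ and $\mathrm E_cT_{\tt Sprox}\le\mathrm E_cT'+\delta^\kappa$.*

**Proof** Put $M=N(\gamma/2)$. Since $2^n\le\delta^{-\gamma/2}$, we have $|F|\le2M\delta^{\gamma/2-1}$. For small $\delta$ this is at most $e^{3n/\gamma}$. Lemma 16 then gives $p\le e^{-\kappa'n}$ for a constant $\kappa'>0$. In particular $p\le\frac12$, and (i) follows from Theorem 5.

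For (ii), write $T=T_{\tt Sprox}$. Let $E$ be the event that the members of $F$ consistent with the first $T'$ examples are not $\epsilon$-clustered. By Lemma 15(i),
$$\Pr(E)\le|F|\delta\le2M\delta^{\gamma/2}.$$
If $E$ does not occur and $T'\le n$, then `Sprox` has stopped by time $T'$. Hence in all cases
$$(T-T')^+\le n\mathbf 1_E+(T-n)^+ .$$
The right side has expectation at most $2Mn\delta^{\gamma/2}+2ne^{-\kappa'n}$. As $n=\lfloor\frac\gamma2\ln\frac1\delta\rfloor$, this is at most $\delta^\kappa$ for a suitable $\kappa>0$ and all small $\delta$. None of the constants depends on $c$ or on the competing learner. □

The competitor may be designed to be fast on one particular target, at any expense on the others. Theorem 6 says that, at high confidence and up to the slack $\gamma$, this specialization gains nothing.

### 4.1 Sets of bounded perimeter

The same method gives exact constants. Let P be uniform on $(0,1)^d$, and let $C$ be the Borel sets whose perimeter inside the open cube is at most $\Gamma$. For fixed $\epsilon<\frac12$, Proposition 1 and [BI88] give $m(\epsilon,\delta)=\Theta(\lambda)$.

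**Theorem 7** *For any $d\ge2$, $\Gamma>1$ and $0<\epsilon<\frac12$: as $\delta\to0$,*
$$s(\epsilon,\delta)=(1+o(1))\,\frac{d-1}{\epsilon}\cdot\frac{\lambda}{\ln\lambda}.$$

**Proof** We prove both bounds for a small fixed $\gamma>0$, which is then sent to $0$.

*Upper bound.* Run `Sprox` with $\rho=(1-\gamma)\epsilon$, $\eta=\gamma\epsilon$, $\alpha=\delta/2$ and
$$n=\left\lceil\frac{(d-1)\lambda}{(1-\gamma)^4\epsilon\ln\lambda}\right\rceil .$$
Then $\ln|F|\le(1+o(1))\lambda$. Apply Lemma 16 with $\beta=\gamma$ and $\theta=\lambda^{-(1-\gamma)/(d-1)}$. By Lemma 19, $\ln N(\theta)=O(\lambda^{1-\gamma}\ln\lambda)=o(n)$, so the first term in Lemma 16 tends to $0$. Also $b\sim(1-\gamma)^2\epsilon n$, so
$$b\ln\frac b{e\theta n}\sim\frac{(1-\gamma)^3\epsilon n\ln\lambda}{d-1}\sim\frac{\lambda}{1-\gamma},$$
and the second term tends to $0$ too. Thus $p\to0$, and Theorem 5 gives $s(\epsilon,\delta)\le(1+o(1))n$.

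*Lower bound.* Let $a=(1+\gamma)\epsilon<\frac12$. The slabs $\{x_1<a\}$ and $\{x_1>1-a\}$ are disjoint, and each has perimeter $1$. Put
$$r=\left\lfloor\frac{(1-\gamma)(d-1)\lambda}{\ln\lambda}\right\rfloor,\qquad q=\left\lceil\Big(\frac{2dr}{\Gamma-1}\Big)^{1/(d-1)}\right\rceil,$$
and cut the cube into $q^d$ equal cells. Let $F$ consist of the sets obtained from either slab by removing at most $r$ cells. Each has perimeter at most $1+2drq^{1-d}\le\Gamma$. Each has volume at least $a-rq^{-d}$, which exceeds $\epsilon$ for small $\delta$. Moreover
$$\ln|F|\le\ln2+r\ln(eq^d/r)=(1-\gamma+o(1))\lambda,$$
so $|F|\delta\to0$.

Take the empty set as target, and let $t=\lfloor(1-\gamma)r/a\rfloor$. With probability tending to $1$, each slab contains at most $r$ of the first $t$ examples. In that case two disjoint members of $F$ are consistent with these examples, and they are more than $2\epsilon$ apart. By Lemma 15(i), any pac$(\epsilon,\delta)$ learner has $T>t$ with probability $1-o(1)$. □

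### 4.2 Inexact knowledge of the distribution

**Proposition 8** *Let $(C,\mathrm P_0)$ be learnable, and fix $\epsilon>0$ and $R\ge1$. There are learners that are pac$(\epsilon,\delta)$ under every P with $\mathrm P_0/R\le\mathrm P\le R\,\mathrm P_0$, and whose expected sample size is $o(\lambda)$ uniformly in P and $c$.*

**Proof** Fix $\gamma>0$. Build `Sprox` for $\mathrm P_0$ with $\rho=\eta=\epsilon/(2R)$, $n=\lfloor\gamma\lambda\rfloor$ and $\alpha=\delta R^{-n}/2$. Then $\ln|F|=O(n)$.

Under P, the target lacks a proxy in a given round with probability at most $R^n\alpha=\delta/2$. When it has one, any hypothesis returned has P-error at most $R(\rho+\eta)=\epsilon$. The members of $F_c$ are $(\rho/R)$-bad under P, and a $(\theta/R)$-cover for $\mathrm P_0$ is a $\theta$-cover for P. So by Lemma 16, a round returns with probability tending to $1$, uniformly in P and $c$. For small $\delta$, (2) gives correctness and $\mathrm ET\le2\gamma\lambda$. Since $\gamma$ was arbitrary, the result follows. □

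## 5 A characterization at every confidence level

Define
$$Z_c(\rho,K)=\sup\{\mathrm E_c\tau_F:\ F\subseteq C,\ |F|\le K,\ \text{every member of $F$ is $\rho$-bad}\},$$
and $Z(\rho,K)=\sup_cZ_c(\rho,K)$. This quantity makes no reference to learners. We show that it measures the cost of raising confidence from $\frac12$ to $1-\delta$, target by target. In this section $\epsilon\le\frac1{10}$ and $\delta\le\frac14$.

We use Wald's one-sided test [Wal47] of error at most $3\epsilon$ against error at least $6\epsilon$, and call it `sprt`$(h,\alpha)$. It accepts a $6\epsilon$-bad hypothesis $h$ with probability at most $\alpha$. If $h$ has error at most $3\epsilon$, it accepts after at most $\frac{6.52}{6\epsilon}(\ln\frac1\alpha+1)$ examples on average [SG95, Lemma 11].

We precede this test by a faster one. Given $h$ and $\alpha$, put $b=\lceil\ln\frac1\alpha\rceil$ and $n=\lceil b/\epsilon\rceil$. For $\mathbf x\in X^n$, let $w_g(\mathbf x)$ be the set of the first $b$ positions at which $g$ and $h$ differ, or all such positions if there are fewer. These maps take values in a set of size at most $(en/b)^b\le(2e/\epsilon)^b$. Apply Lemma 14 to $G=\{g\in C:d_{\mathrm P}(g,h)>6\epsilon\}$. It gives a set $F(h,\alpha)\subseteq G$ with
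$$|F(h,\alpha)|\le(2e^2/\epsilon)^b\tag{5}$$
such that, for each $g\in G$, with probability at least $1-\alpha$ some $f\in F(h,\alpha)$ has $w_f(\mathbf x)=w_g(\mathbf x)$.

Procedure `Splus` (Figure 3) takes any pac$(\epsilon,\frac12)$ learner $L$, with stopping time $T_L$, as a source of hypotheses.

```
Procedure Splus (C, P, ε, δ, L)
RUN L repeatedly on fresh examples, using at least one example per run.
WHEN run i ends (i = 1, 2, ...):
    LET h_i be a member of a fixed finite ε-cover nearest to L's output.
    START test(h_i, δ/2^(i+1)) on the examples that follow, in parallel
        with earlier tests and later runs.
RETURN the first hypothesis accepted.

Procedure test (h, α)
OBSERVE examples until F(h, α) is eliminated, or h has made b mistakes,
    or n examples have been seen.
IF F(h, α) is eliminated, ACCEPT.
OTHERWISE call sprt(h, α) on the examples that follow.
```
*Figure 3: Procedure `Splus`*

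**Theorem 9 (Correctness)** *`Splus` is pac$(6\epsilon,\delta)$.*

**Proof** If $h$ is $6\epsilon$-bad, then $c\in G$. With probability at least $1-\alpha$, some $f\in F(h,\alpha)$ has $w_f=w_c$. Since labels are binary, this $f$ agrees with $c$ throughout the first phase of the test, so that phase does not accept. The test therefore accepts with probability at most $2\alpha$. Summing over $i$ bounds the failure probability by $\delta$. Termination follows from the next theorem. □

**Theorem 10 (Data efficiency)** *For every $c\in C$, with a universal constant,*
$$\mathrm E_cT_{\tt Splus}=O\big(1+\mathrm E_cT_L+Z_c(2\epsilon,\tfrac1\delta)\ln\tfrac1\epsilon\big).$$

**Proof** If run $i$ succeeds, then $d_{\mathrm P}(h_i,c)\le3\epsilon$. Let $I$ be the first index for which this inequality holds. Then $\mathrm EI\le2$, and by Wald's identity $h_I$ is produced in expected time at most $2(1+\mathrm E_cT_L)$.

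Condition on the past at that time. Let $\alpha,b,n$ be the parameters of the test of $h=h_I$, and let $\tau$ be the time that the subsequent examples take to eliminate $F(h,\alpha)$. The first phase lasts at most $\tau$. The second phase is entered only if $\tau>n$ or $h$ makes at least $b$ mistakes on the first $\tau$ examples. By Markov's inequality and Wald's identity, this has probability at most
$$\frac{\mathrm E\tau}n+\frac{3\epsilon\,\mathrm E\tau}b\le\frac{4\epsilon\,\mathrm E\tau}b .$$
Once entered, the second phase takes expected time at most $2b/\epsilon$. So the whole test takes expected time at most $9\,\mathrm E\tau$.

Every member of $F(h,\alpha)$ is $3\epsilon$-bad. By (5), $F(h,\alpha)$ has at most $\exp(O(I\lambda\ln\frac1\epsilon))$ members. Lemma 17 now gives $\mathrm E\tau=O(I\ln\frac1\epsilon)\,Z_c(2\epsilon,\frac1\delta)$. Average over $I$. □

**Theorem 11 (Data complexity)** *Every pac$(\epsilon,\delta)$ learner has $\mathrm E_cT\ge\frac14Z_c(2\epsilon,\frac1\delta)$ for every $c\in C$. Hence $s(\epsilon,\delta)\ge\frac15\big(s(\epsilon,\frac12)+Z(2\epsilon,\frac1\delta)\big)$.*

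**Proof** Take the supremum over $F$ in Lemma 15(ii), and use $s(\epsilon,\delta)\ge s(\epsilon,\frac12)$. □

For a fixed space, the logarithmic gap disappears as $\delta\to0$. Run `Sprox` with any $\rho<\epsilon$, $\eta=\epsilon-\rho$, $\alpha=\delta/2$ and $n=\lfloor\lambda\rfloor$. For small $\delta$ we have $|F|\le\delta^{-2}$, and always $T\le\tau_{F_c}+(T-n)^+$. So Theorems 5 and 11 and Lemmas 16 and 17 give
$$\tfrac14Z(2\epsilon,\tfrac1\delta)\le s(\epsilon,\delta)\le28\,Z(\rho,\tfrac1\delta)+o(1).$$
Uniformly over spaces, however, the factor $\ln\frac1\epsilon$ is needed.

**Proposition 12** *For any $\delta\le\epsilon\le\frac1{32}$, there is a space with $C$ finite such that $s(\epsilon,\frac12)+Z(2\epsilon,\frac1\delta)=O\big(\frac{\lambda}{\epsilon\ln(1/\epsilon)}\big)$, while $s(6\epsilon,\delta)=\Omega(\lambda/\epsilon)$.*

**Proof** Let P be uniform on $[0,1]$, and cut $D=[0,16\epsilon)$ into $R$ equal cells. Choose sets $\sigma_1,\ldots,\sigma_{2R}$ outside $D$ that are independent under $\mathrm P(\cdot\mid X\setminus D)$, each of conditional probability $\epsilon/2$. A concept of *type* $y\in\{0,1\}$ equals $y$ on $D$, except on a union of cells of mass at most $\epsilon/2$. Outside $D$ it is the indicator of some $\sigma_j$ with $j\equiv y\pmod2$. Each such concept is within $\epsilon$ of $y\mathbf 1_D$.

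The label of the first example in $D$ equals the type with probability at least $\frac{31}{32}$, so $s(\epsilon,\frac12)=O(1/\epsilon)$. Any $2\epsilon$-bad concept has the opposite type from the target. It therefore survives each example in the target's set $\sigma_j$ with probability $\epsilon/2$. Eliminating $1/\delta$ such concepts takes at most $\lambda/\ln\frac2\epsilon+3$ of these examples on average, and $\mathrm P(\sigma_j)\ge\epsilon/4$. Since $\lambda\ge\ln\frac1\epsilon$, the first claim follows.

For the second, let $n$ be the largest integer with $16\epsilon n\ln64<\lambda/20$. Draw a target of type $y$ by choosing $j$ uniformly and making each cell exceptional with probability $\frac1{64}$, conditioned on the mass constraint. Let $Q_y$ be the law of an example whose label differs from $y$ with probability $\frac1{64}$ on $D$, and is $1$ with probability $\epsilon/2$ elsewhere.

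As $R\to\infty$, the law of $n$ examples tends to $Q_y^n$ in total variation. Indeed, the mass constraint holds and the examples in $D$ occupy distinct cells, with probability tending to $1$. Also, the label vectors that the sets $\sigma_j$ assign to the remaining examples are i.i.d., so their empirical law converges to their common law.

Suppose that for arbitrarily large $R$ some pac$(6\epsilon,\delta)$ learner has $\sup_c\mathrm E_cT\le(n+1)/2$. Consider the event that $T\le n$ and the hypothesis has mass at most $7\epsilon$. It has probability at least $\frac14$ under type $0$, and at most $\delta$ under type $1$. In the limit, the data processing inequality gives
$$16\epsilon n\ln64\ge \mathrm{KL}(Q_0^n\,\|\,Q_1^n)\ge\lambda/4-\ln2\ge\lambda/20,$$
a contradiction. So $s(6\epsilon,\delta)\ge(n+1)/2=\Omega(\lambda/\epsilon)$ for large $R$. □

### 5.1 Learning with certainty

Up to a change in accuracy, the price of confidence is bounded only when certainty is possible.

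**Corollary 13** $\ s(4\epsilon,0)\le4\sup_{\delta>0}s(\epsilon,\delta)$.

**Proof** Let $G$ be a countable dense subset of $C$. Stop when the consistent members of $G$ form a nonempty set of diameter at most $4\epsilon$, and return the first of them. A concept within $\eta$ of $c$ is eliminated by time $t$ with probability at most $t\eta$. So almost surely, at every time, there are consistent members of $G$ arbitrarily close to $c$. The hypothesis thus has error at most $4\epsilon$ almost surely.

This learner has stopped by the time the $2\epsilon$-bad members of $G$ are eliminated. By monotone convergence, the expectation of that time is at most $\sup_KZ_c(2\epsilon,K)$. Apply Theorem 11. □

## A Properties of finite subclasses

**Lemma 14** (i) *Let $(E_g)_{g\in G}$ be measurable sets in a space of finite total measure $\mu$, and let $\alpha>0$. There is $F\subseteq G$ with $|F|\le\mu/\alpha$ such that every $E_g\setminus\bigcup_{f\in F}E_f$ has measure at most $\alpha$.*

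(ii) *Let $(w_g)_{g\in G}$ be measurable maps from $X^n$ to a finite set $W$. There is $F\subseteq G$ with $|F|\le|W|/\alpha$ such that, for each $g\in G$, with probability at least $1-\alpha$ some $f\in F$ has $w_f(\mathbf x)=w_g(\mathbf x)$.*

**Proof** (i) As long as some $g$ violates the conclusion, add it to $F$. Each addition increases the measure of the union by more than $\alpha$.

(ii) Apply (i) to the graphs of the maps $w_g$, under the product of $\mathrm P^n$ and counting measure on $W$. □

Proxy sets are the case $w_g(\mathbf x)=(g(x_1),\ldots,g(x_n))$.

**Lemma 15** *Fix a pac$(\epsilon,\delta)$ learner with stopping time $T$, a target $c$, and a finite $F\subseteq C$.*

(i) *With probability at least $1-|F|\delta$, the members of $F$ consistent with the first $T$ examples are $\epsilon$-clustered.*

(ii) *If $\delta\le\frac14$, $|F|\le1/\delta$, and every member of $F$ is $2\epsilon$-bad, then $\mathrm E_c\tau_F\le4\,\mathrm E_cT$.*

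**Proof** Run the learner on all targets using the same domain points and random bits. If $f$ is consistent with the examples read in the run on $c$, then the run on $f$ is identical and returns the same hypothesis.

(i) With probability at least $1-|F|\delta$, the runs on all members of $F$ succeed. The hypothesis returned on $c$ is then a center.

(ii) If $f\in F$ survives the run on $c$, the common hypothesis fails for $c$ or for $f$. This has probability at most $2\delta$. Repeat the run on $c$, with fresh examples and bits, until $F$ is eliminated. The expected number of runs is at most
$$\sum_{k\ge0}\min\{1,(2\delta)^k/\delta\}\le2+\frac{4\delta}{1-2\delta}\le4.$$
Apply Wald's identity. □

**Lemma 16** *Let $F\subseteq C$ be a finite set of $\rho$-bad concepts. For $0<\theta<\rho$, $0<\beta<1$ and $b=(1-\beta)(\rho-\theta)n$,*
$$\Pr\{\tau_F>n\}\le N(\theta)\,e^{-\beta^2(\rho-\theta)n/2}+|F|\,(e\theta n/b)^b .$$
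*Consequently, for any $A>0$ there are $\kappa',n_0>0$, depending only on $A$, $\rho$ and an upper bound on $N(\cdot)$, such that $\Pr\{\tau_F>n\}\le e^{-\kappa'n}$ whenever $n\ge n_0$ and $|F|\le e^{An}$.*

**Proof** For each $f\in F$, choose $a_f$ within $\theta$ of $f$ from a smallest $\theta$-cover. Each $a_f$ is $(\rho-\theta)$-bad. By (1), the first term bounds the probability that some $a_f$ makes at most $b$ mistakes. The second term bounds the probability that some $f$ differs from $a_f$ on at least $b$ examples. If neither event occurs, every $f$ makes a mistake.

For the consequence, take $\beta=\frac12$ and choose $\theta\le\rho/2$ so small that $(4e\theta/\rho)^{\rho/4}\le e^{-A-1}$. The bound is then at most $N(\theta)e^{-\rho n/16}+e^{-n}$. □

**Lemma 17** *For $K\ge4$ and $K'\ge1$: $\ Z_c(\rho,K')\le\big(12+8\frac{\ln K'}{\ln K}\big)Z_c(\rho,K)$.*

**Proof** We may assume that a $\rho$-bad concept exists. Then $z=Z_c(\rho,K)$ lies in $[1,K/\rho]$. Put $n=\lfloor2z\rfloor$. For each $\rho$-bad $g$, let $E_g\subseteq X^n$ be the set of samples on which $g$ agrees with $c$. Lemma 14(i) gives a union $U$ of at most $K$ of these sets with $\mathrm P^n(E_g\setminus U)\le1/K$ for all such $g$. By Markov's inequality, $\mathrm P^n(U)\le z/(n+1)\le\frac12$.

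Cut the examples into blocks of length $n$, and call a block *useful* if it lies outside $U$. The useful blocks are i.i.d., and a given $\rho$-bad concept survives each with probability at most $2/K\le K^{-1/2}$. The expected number of useful blocks needed to eliminate $K'$ such concepts is thus at most
$$\sum_{i\ge0}\min\{1,K'K^{-i/2}\}\le2\tfrac{\ln K'}{\ln K}+3 .$$
The expected wait for each useful block is at most $2n\le4z$ examples. Apply Wald's identity. □

## B Additional lemmas

**Lemma 18** *Suppose $z=\epsilon n\ge128(\Psi_J+3)$. With probability at least $0.7$, every $\frac\epsilon3$-bad member of $A_J$ misclassifies more than $z/8$ of $n$ examples.*

**Proof** By minimality, each member of $A_j$ is within $\eta_j$ of a concept. For $j\ge1$ we can therefore assign it a *parent* in $A_{j-1}$ at distance at most $2\eta_{j-1}$. Since $2\sum_j\eta_j<\epsilon/12$, the ancestor in $A_0$ of an $\frac\epsilon3$-bad member of $A_J$ is $\frac\epsilon4$-bad. By (1), all $\frac\epsilon4$-bad members of $A_0$ make more than $3z/16$ mistakes, except with probability at most $e^{H_0-z/128}\le e^{-3}$.

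Let $W_j$ be the largest number of examples on which a member of $A_j$ differs from its parent. For $t>0$, Jensen's inequality gives
$$e^{t\,\mathrm EW_j}\le\mathrm Ee^{tW_j}\le\exp(H_j+2n\eta_{j-1}e^t).$$
Taking $t=2^{j+1}$ and summing,
$$\sum_{j=1}^J\mathrm EW_j\le\sum_{j=1}^J\Big(2^{-j-1}H_j+z\,2^{-j}e^{-2^{j+1}}\Big)\le\frac z{256}+\frac z{100}<\frac z{64}.$$
So $\sum_jW_j\le z/16$ with probability at least $\frac34$. When both events hold, each $\frac\epsilon3$-bad member of $A_J$ makes more than $3z/16-z/16=z/8$ mistakes. □

**Lemma 19** *For the space of Section 4.1, $\ln N(\theta)=O(\theta^{-(d-1)}\ln\frac1\theta)$ as $\theta\to0$.*

**Proof** We use the translation estimate for functions of bounded variation [AFP00]. If $c$ has perimeter at most $\Gamma$ and $e_i$ is a coordinate vector, then the set of $x$ such that $x$ and $x+te_i$ both lie in the cube and have different labels has volume at most $\Gamma|t|$.

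Cut the cube into $q^d$ equal cells, and draw an offset $u$ uniformly from $(0,1/q)^d$. On the cell with lowest corner $v$, let $g_u$ take the constant value $c(v+u)$. Resampling one coordinate of a random point within its cell changes its label with probability at most $q\int_{-1/q}^{1/q}\Gamma|t|\,dt=\Gamma/q$. Resampling the coordinates in turn gives $\mathrm E\,d_{\mathrm P}(c,g_u)\le d\Gamma/q$. The translation estimate with $t=1/q$ shows that the expected number of adjacent pairs of cells on which $g_u$ differs is at most $d\Gamma q^{d-1}$.

By Markov's inequality, for some $u$ both quantities are at most three times these bounds. The function $g_u$ is determined by its value on one cell and by the list of differing adjacent pairs. Hence $N(3d\Gamma/q)\le2(dq^d+1)^{3d\Gamma q^{d-1}}$. □
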